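# The Price of Not Knowing the Kernel in Estimating the Intensity Function of a Poisson Process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

One realization of a Poisson process is observed in the window $[-5T,5T]$. Its intensity has a known upper bound and satisfies a weak continuity condition, but need not be cyclic. Suppose that some unknown kernel on $[-T,T]$, of arbitrary shape, has bias and $L^2$ norm at most $r\ge 3T^{-1/2}$. We construct an estimator, given by a convex program and independent of $r$, whose error on $[-T/4,T/4]$ is $O(r\sqrt{\log T})$ in root mean square and $O(r^2\sqrt{T\log T})$ uniformly. The first order is minimax for $r\le1/\log T$, and the second whenever it is below 1. If the unknown kernel has $L^1$ norm at most a given $\kappa$, a second estimator has uniform error $O(\kappa^2r\log^2T)$, and the exponent of $\kappa$ cannot be lowered. In Gaussian noise, the first construction reduces the pointwise price of adaptive filtering from $\rho^3\sqrt{\log m}$ to the order $\rho\sqrt{\log m}$ of the known lower bound.

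*2020 Mathematics Subject Classification:* 60G55, 62G05, 62G20, 62M20

*Keywords and Phrases:* Poisson process, intensity function, period, kernel, oracle inequality, adaptive filtering, minimax risk.

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001) estimate a cyclic Poisson intensity from one realization by convolving the process with a comb, whose teeth are one estimated period apart. They show that the mean-squared error is asymptotically the same as with a known period, provided that the period estimator converges fast enough. For later work on the period, see Belitser, Serra and van Zanten (2013). For sums of sinusoids with separated frequencies, see Chen, Lee and Negahban (2019).

The role of periodicity in HMZ (2001) is to supply a kernel that has small bias and pools many observations. Their theorem says that not knowing this kernel costs nothing. We ask what it costs in the following situation:

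a) The only structural information is that a good kernel exists.

b) The kernel may have any shape and sign, and any $L^1$ norm.

c) Its accuracy is unknown, and the risk bounds must hold uniformly.

We begin with the assumptions. Let $T\ge3$, and let $X$ be a Poisson process with intensity $\lambda$, observed in $W:=[-5T,5T]$. An upper bound for $\lambda$ is known, and the unit of time is chosen so that
$$0\le\lambda\le1. \tag{1.1}$$
We fix $\alpha\ge1$ and assume that
$$|\lambda(s)-\lambda(t)|\le T^{-1/2}\quad\text{whenever } |s-t|\le T^{-\alpha}. \tag{1.2}$$
This holds if $\lambda$ has Lipschitz constant at most $\sqrt T$. For large $T$ it also holds if $\lambda$ is Hölder continuous with exponent greater than $1/(2\alpha)$. Throughout, $c$ and $C$ denote positive constants that depend at most on $\alpha$.

A *kernel* is any real function $K\in L^2$ that vanishes outside $[-T,T]$. The estimator $\int K(s-t)X(dt)$ has bias $K*\lambda(s)-\lambda(s)$. Its variance is at most $\|K\|_2^2$, and is of that order when $\lambda$ is bounded away from zero. Let $\Lambda(r)$ be the set of intensities satisfying (1.1) and (1.2) for which some kernel has
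$$\|K\|_2\le r,\qquad \sup_{|s|\le3T}|K*\lambda(s)-\lambda(s)|\le r. \tag{1.3}$$
An observer who is told $K$ attains mean-squared error at most $2r^2$.

We measure errors on $I:=[-T/4,T/4]$ by
$$\|g\|_{I,2}^2:=\frac1{|I|}\int_Ig^2,\qquad \|g\|_{I,\infty}:=\sup_I|g|.$$

**Theorem 1.1** *There is an estimator $\hat\lambda$, depending only on $X$, $T$ and $\alpha$ and obtained from a finite-dimensional convex program, such that for every $r\ge T^{-1/2}$ and every $\lambda\in\Lambda(r)$,*
$$\big(\mathbf E\|\hat\lambda-\lambda\|_{I,2}^2\big)^{1/2}\le Cr\sqrt{\log T}, \tag{1.4}$$
$$\big(\mathbf E\|\hat\lambda-\lambda\|_{I,\infty}^2\big)^{1/2}\le Cr^2\sqrt{T\log T}. \tag{1.5}$$

Since $\hat\lambda$ does not depend on $r$, it competes with the best kernel for each individual $\lambda$. The next theorem shows that both bounds have the right order, the second already at a single point. The infima are over all estimators.

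**Theorem 1.2** *For all sufficiently large $T$ and all $r\ge3T^{-1/2}$,*
$$\inf_{\tilde\lambda}\sup_{\lambda\in\Lambda(r)}\big(\mathbf E|\tilde\lambda(0)-\lambda(0)|^2\big)^{1/2}\ge c\min\{1,\;r^2\sqrt{T\log T}\}. \tag{1.6}$$
*If also $r\le1/\log T$, then*
$$\inf_{\tilde\lambda}\sup_{\lambda\in\Lambda(r)}\big(\mathbf E\|\tilde\lambda-\lambda\|_{I,2}^2\big)^{1/2}\ge cr\sqrt{\log T}. \tag{1.7}$$

In particular, $\lambda(0)$ can be estimated consistently, uniformly over $\Lambda(r_T)$, if and only if $r_T=o((T\log T)^{-1/4})$.

The pointwise price in (1.6) can be a power of $T$. The kernels responsible for it have large $L^1$ norm, whereas the comb of HMZ (2001) is nonnegative. We therefore ask how the price depends on this norm. Let $\Lambda(r,\kappa)$ be defined as $\Lambda(r)$, with the condition $\|K\|_1\le\kappa$ added to (1.3).

**Theorem 1.3** *For every $\kappa\ge1$ there is an estimator $\hat\lambda_\kappa$ such that, for every $r\ge T^{-1/2}$ and every $\lambda\in\Lambda(r,\kappa)$,*
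$$\big(\mathbf E\|\hat\lambda_\kappa-\lambda\|_{I,\infty}^2\big)^{1/2}\le C\kappa^2r\log^2T. \tag{1.8}$$

The examples behind (1.6) force only the first power of $\kappa$. A different construction shows that the second power is needed.

**Theorem 1.4** *If $\kappa\ge100$ and $\kappa^{13}T^{-1/2}\le r\le\kappa^{-6}$, then*
$$\inf_{\tilde\lambda}\sup_{\lambda\in\Lambda(r,\kappa)}\big(\mathbf E|\tilde\lambda(0)-\lambda(0)|^2\big)^{1/2}\ge c\kappa^2r. \tag{1.9}$$

In this range, (1.8) and (1.9) agree up to the factor $\log^2T$. We do not claim that this factor is sharp, or that $\hat\lambda_\kappa$ can be computed efficiently.

We now return to cyclic intensities.

**Corollary 1.1** *Fix $J\ge1$, $B>0$ and $0<\tau_0\le\tau_1$. Let $\lambda=\lambda_1+\dots+\lambda_J$ satisfy (1.1), where each $\lambda_j$ is cyclic with an unknown period in $[\tau_0,\tau_1]$ and $|\lambda_j''|\le B$. Then, uniformly over all such $\lambda$ as $T\to\infty$,*
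$$\mathbf E\|\hat\lambda-\lambda\|_{I,2}^2=O(T^{-4/5}\log T),\qquad \mathbf E\|\hat\lambda_{2^J}-\lambda\|_{I,\infty}^2=O(T^{-4/5}\log^4T).$$

Indeed, (1.2) holds for large $T$ because $|\lambda_j'|\le B\tau_1$. Take the intervals of length $T^{-1/5}$ that are centred at multiples of the $j$th period and lie in $[-T/J,T/J]$, and let $K_j$ be the uniform density on their union. Both $\|K_j\|_2$ and $\sup|K_j*\lambda_j-\lambda_j|$ are $O(T^{-2/5})$. With $\delta$ the unit mass at 0, the kernel
$$K:=\delta-(\delta-K_1)*\dots*(\delta-K_J)$$
has $\|K\|_1\le2^J$ and satisfies (1.3) with $r=O(T^{-2/5})$.

The corollary uses no period estimator. The periods may be arbitrarily close to each other, and the components arbitrarily close to constants. In exchange, it asks for smoothness everywhere and loses logarithms, while HMZ (2001) need smoothness only at the point of estimation.

## 2. Discussion: a connection with adaptive filtering

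The corresponding question in Gaussian noise goes back to Nemirovski and was developed by Juditsky and Nemirovski (2009). One observes
$$y_i=x_i+\nu Z_i,\qquad |i|\le4m,$$
where $\nu>0$ is known and the $Z_i$ are independent standard normal variables. The real signal $x$ is called *simple* with parameter $\rho\ge1$ if some filter $f$, supported in $[-m,m]$, satisfies
$$\|f\|_2\le\frac{\rho}{\sqrt m},\qquad \max_{|i|\le3m}|x_i-(f*x)_i|\le\frac{\nu\rho}{\sqrt m}. \tag{2.1}$$
The ratio of an estimator's error to $\nu\rho/\sqrt m$ is called its price of adaptation. The best results known to us are as follows.

Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) bounded the pointwise price by $C\rho^3\sqrt{\log m}$ and gave a lower bound of order $\rho\sqrt{\log m}$. Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018) assumed in addition that $x$ is close to a shift-invariant subspace of small dimension. They obtained the prices $\rho^2+\rho\sqrt{\log m}$ at a point and $\rho+\sqrt{\log m}$ in root mean square. For signals lying exactly in such a subspace, of dimension $d$, Ostrovskii (2024) obtained mean-squared error of order $\nu^2d\log^2(ed)\log m/m$ on a central segment, and extended this to the whole window.

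**Theorem 2.1** *Let $m$ be a positive multiple of 4. There is an estimator $\hat x$, obtained from a convex program that does not involve $\rho$, such that for every $\rho\ge1$ and every $x$ satisfying (2.1),*
$$\mathbf E\max_{|i|\le m/4}|\hat x_i-x_i|^2\le C\nu^2\rho^4\frac{\log m}m,\qquad \frac1m\sum_{|i|\le m/4}\mathbf E|\hat x_i-x_i|^2\le C\nu^2\rho^2\frac{\log m}m.$$

Thus the pointwise price is at most $C\rho\sqrt{\log m}$, which closes the gap between the two bounds of 2015. In root mean square the price is at most $C\sqrt{\log m}$, whatever the value of $\rho$. No subspace assumption is made. On a circle, where all convolutions are diagonal in one basis, the second bound would follow from the thresholding inequality of Donoho and Johnstone (1994). A finite window has no such basis.

Fitting a filter by convex programming, and passing to its convolution square, are ideas from the papers above. Ostrovskii (2024) saw the value of bounding the Fourier transform of the filter, and constructed such filters for exact subspaces. The new step is Lemma 3.1, which gives an *arbitrary* filter a bounded Fourier transform without increasing its mean-square bias.

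Theorems 1.3 and 1.4 are related to the selection rule of Goldenshluger and Lepski (2008), which applies to parametrized families of kernels. That rule uses commutativity to compare $K*K'$ with $K'$, and multiplies the bias by one power of $\kappa$. We use commutativity through the cubic identity (3.5). By Theorem 1.4, no rule can keep the first power when all kernels are allowed.

## 3. Proofs

We first reduce the problem to sequences. Put
$$m:=4\lceil T^{1+\alpha}\rceil,\qquad \Delta:=T/m,\qquad \nu:=\Delta^{-1/2}.$$
Then $\sqrt m/\nu=\sqrt T$ and $\log m\le C\log T$. For $|i|\le4m$, let $I_i:=[(i-\frac12)\Delta,(i+\frac12)\Delta)$ and
$$y_i:=\frac{X(I_i)}\Delta,\qquad x_i:=\frac1\Delta\int_{I_i}\lambda,\qquad \xi_i:=y_i-x_i.$$
All three sequences are zero for $|i|>4m$. An estimate of $x_i$ will serve as the estimate of $\lambda$ on $I_i$. By (1.2), this adds at most $T^{-1/2}$ to the error, which is absorbed in (1.4), (1.5) and (1.8).

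Let $K$ satisfy (1.3) with $r\ge T^{-1/2}$, and put $f_i:=\int_{I_i}K$. Then $f$ is supported in $[-m,m]$, $\|f\|_1\le\|K\|_1$ and $\nu\|f\|_2\le\|K\|_2$. For $|i|\le3m$, condition (1.2) gives
$$|x_i-(f*x)_i|\le r+(1+\|K\|_1)T^{-1/2}.$$
Since $\|K\|_1\le\sqrt{2T}\,r$, we obtain, with $\varepsilon:=4r$,
$$\nu\|f\|_2\le\varepsilon,\qquad \max_{|i|\le3m}|x_i-(f*x)_i|\le\varepsilon,\qquad \varepsilon\ge\nu/\sqrt m. \tag{3.1}$$
In the Gaussian model, (2.1) is (3.1) with $\varepsilon=\nu\rho/\sqrt m$.

For a finitely supported sequence $g$, write $g^\wedge(\theta):=\sum_jg_je^{-2\pi \mathrm{i}j\theta}$ for $\theta\in\mathbf R/\mathbf Z$, and $\|g\|_*:=\sup|g^\wedge|$. We shall repeatedly use
$$\|g*h\|_*\le\|g\|_*\|h\|_*,\qquad \|g*h\|_2\le\|g\|_*\|h\|_2,\qquad \|g*h\|_\infty\le\|g\|_2\|h\|_2. \tag{3.2}$$
We also use the *grid bound*: the supremum of the modulus of a trigonometric polynomial of degree at most $d$ is at most twice its maximum over $7d$ equally spaced points. This follows from Bernstein's inequality for the derivative.

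Bernstein's exponential inequality for Poisson variables gives, for any real sequence $L$ and any $w>0$,
$$\mathbf P\Big\{|\langle L,\xi\rangle|>\nu\|L\|_2\sqrt{2w}+\tfrac13\nu^2\|L\|_\infty w\Big\}\le2e^{-w}. \tag{3.3}$$
In the Gaussian model it holds without the second term. Apply it to sines and cosines with $w=6\log m$. In the Poisson model $\nu^2\log m\le C\nu\sqrt{m\log m}$. Hence, in both models, the grid bound yields a constant $C_0$ such that
$$\mathbf P\{\|\xi\|_*>N_0\}\le Cm^{-5},\qquad N_0:=C_0\nu\sqrt{m\log m}. \tag{3.4}$$

From now on, juxtaposition of sequences denotes convolution, and $\delta$ is its unit. Expanding the right-hand side shows that, for any finitely supported $U$ and $V$,
$$\delta-V^2=(\delta+U+V)(\delta-V)(\delta-U)+U(U+V)(\delta-V). \tag{3.5}$$

### 3.1 Proof of Theorems 1.1 and 2.1

Minimize $t$ over real sequences $V$ supported in $[-5m/4,5m/4]$ and $u,v$ supported in $[-6m,6m]$, subject to
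$$\begin{gathered}((\delta-V)y)_i=u_i+v_i\quad\text{for } |i|\le11m/4,\\ \|V\|_*\le10,\qquad \nu\|V\|_2\le t,\qquad \|u\|_2\le\sqrt m\,t,\qquad \|v\|_*\le11N_0.\end{gathered} \tag{3.6}$$
This program is convex, is feasible with $V=v=0$, and has compact sublevel sets. Take the solution of smallest Euclidean norm and put
$$\tilde x:=V^2y.$$

The first lemma supplies a good feasible point. It is an elementary relative of the multiplier theorem of Beurling and Malliavin (1962), and its proof uses the maximal function of Peetre (1975).

**Lemma 3.1** *Let $f$ be real and supported in $[-m,m]$, with $\|f\|_2\le a$. There is a real sequence $R$, supported in $[-m/4,m/4]$, such that*
$$\|R\|_*\le1,\qquad \|Rf\|_*\le9,\qquad \|\delta-R\|_2\le9a.$$

*Proof.* With $|\cdot|$ denoting distance to zero in $\mathbf R/\mathbf Z$, put
$$M(\theta):=\sup_{\theta'}\frac{|f^\wedge(\theta')|}{(1+m|\theta-\theta'|)^{3/4}}.$$
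Divide the circle into $m$ equal arcs $J_k$, and let $b_k:=\sup_{J_k}|f^\wedge|^2$. Then
$$b_k\le m\int_{J_k}|f^\wedge|^2+2\int_{J_k}|f^\wedge||(f^\wedge)'|.$$
The $L^2$ norm of $(f^\wedge)'$ is at most $2\pi ma$, so $\sum_k b_k\le(1+4\pi)ma^2$. Moreover,
$$M(\theta)^2\le\sum_kb_k\,\big(1+m\operatorname{dist}(\theta,J_k)\big)^{-3/2},$$
and the factor multiplying each $b_k$ has integral at most $5/m$. Hence $\int M^2\le70a^2$. The set $E:=\{M\le1\}$ is symmetric, and its complement has measure at most $70a^2$.

Let $n:=m/4$, and let
$$F(\theta):=\frac1n\Big(\frac{\sin\pi n\theta}{\sin\pi\theta}\Big)^2\le\min\Big\{n,\frac1{4n|\theta|^2}\Big\}$$
be the Fejér kernel. Define $R$ by
$$R^\wedge(\theta):=\int_EF(\theta-\theta')\,d\theta'.$$
Then $R$ is real, has the stated support, and satisfies $0\le R^\wedge\le1$. Since $1-R^\wedge$ is the convolution of $F$ with the indicator of $E^c$, we have $\|\delta-R\|_2\le\sqrt{70}\,a$.

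For $\theta'\in E$ and any $\theta$, the definition of $M$ gives $|f^\wedge(\theta)|\le(1+m|\theta-\theta'|)^{3/4}$. Therefore
$$|f^\wedge(\theta)|R^\wedge(\theta)\le\int F(\omega)(1+m|\omega|)^{3/4}d\omega\le1+2\int_0^\infty\min\Big\{1,\frac1{4z^2}\Big\}(4z)^{3/4}dz<9.\qquad\square$$

**Lemma 3.2** *If (3.1) holds and $\|\xi\|_*\le N_0$, then*
$$\max_{|i|\le m/4}|\tilde x_i-x_i|\le C\varepsilon^2\frac{\sqrt{m\log m}}\nu,\qquad \frac1m\sum_{|i|\le m/4}|\tilde x_i-x_i|^2\le C\varepsilon^2\log m.$$

*Proof.* Put $a:=\varepsilon/\nu$, take $R$ from Lemma 3.1, and let $U:=\delta-R+Rf$. Then $U$ is supported in $[-5m/4,5m/4]$, and
$$\delta-U=R(\delta-f),\qquad \|U\|_*\le10,\qquad \|U\|_2\le10a.$$
Let $e$ equal $(\delta-f)x$ on $[-3m,3m]$ and zero elsewhere. Thus $\|e\|_\infty\le\varepsilon$ and $\|e\|_2\le\sqrt{7m}\,\varepsilon$.

On $|i|\le11m/4$ we have $(\delta-U)y=Re+(\delta-U)\xi$. Hence the triple $(U,\,Re,\,(\delta-U)\xi)$ is feasible in (3.6) with $t=10\varepsilon$. The solution $(V,u,v)$ therefore satisfies
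$$\|V\|_2\le10a,\qquad \|u\|_2\le10\sqrt m\,\varepsilon.$$

Put
$$H:=(\delta+U+V)(\delta-V)R,\qquad \zeta:=v-(\delta-V)\xi.$$
Each of the three factors of $H$ has bounded $\|\cdot\|_*$ norm and is within $20a$ of $\delta$ in $\|\cdot\|_2$. By (3.2),
$$\|H-\delta\|_*\le C,\qquad \|H-\delta\|_2\le Ca,\qquad \|\zeta\|_*\le22N_0.$$

The filter $H$ is supported in $[-11m/4,11m/4]$, and $U(U+V)$ in $[-5m/2,5m/2]$. Also, $(\delta-V)x=u+\zeta$ on $|i|\le11m/4$. Applying (3.5) to $x$, we obtain on $|i|\le m/4$ the representation
$$x-\tilde x=e+\Gamma(1)+\Gamma(2), \tag{3.7}$$
where
$$\Gamma(1):=(H-\delta)e+U(U+V)u,\qquad \Gamma(2):=U(U+V)\zeta-V^2\xi.$$
By (3.2),
$$\|\Gamma(1)\|_\infty\le Ca\sqrt m\,\varepsilon,\qquad \|\Gamma(1)\|_2\le C\sqrt m\,\varepsilon,$$
$$\|\Gamma(2)\|_\infty\le Ca^2N_0,\qquad \|\Gamma(2)\|_2\le CaN_0.$$
Insert these bounds into (3.7), and use $a\sqrt m\ge1$ and the value of $N_0$. $\square$

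In the Poisson model, let $\hat x_i$ be the point of $[0,1]$ nearest to $\tilde x_i$. This does not increase the error, and the exceptional event in (3.4) contributes at most $Cm^{-5}$ to either squared risk. Since $\varepsilon=4r$ and $\sqrt m/\nu=\sqrt T$, Theorem 1.1 follows.

In the Gaussian model, let $\hat x_i$ be the point of $[y_i-N_0,y_i+N_0]$ nearest to $\tilde x_i$. If $\|\xi\|_*\le N_0$, this interval contains $x_i$, because $|\xi_i|\le\|\xi\|_*$. In every case the error is at most $N_0+\|\xi\|_2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\nu^2m^{-3/2}\log m$ to either squared risk. This proves Theorem 2.1. $\square$

### 3.2 Proof of Theorem 1.2

We use the second moment method and Fano's inequality; see Tsybakov (2009, Chapter 2). If $L_g$ is the likelihood ratio of the intensity $\lambda_0+g$ with respect to $\lambda_0$, then
$$\mathbf E_0L_gL_{g'}=\exp\int\frac{gg'}{\lambda_0}. \tag{3.8}$$
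Suppose that $g$ is random, that $g(0)=d$ always, and that the mean of (3.8) over two independent copies of $g$ is at most 2. The mixture is then within total variation distance $1/2$ of the law under $\lambda_0$. Consequently, every estimator of $\lambda(0)$ has root mean-squared error at least $d/4$ under one of these intensities.

For positive integers $J,n$ and signs $\sigma_j$, consider
$$\lambda(t)=\frac12+a\sum_{j=1}^J\sigma_j\cos\frac{4\pi k_jt}T,\qquad (j-1)n<k_j\le jn, \tag{3.9}$$
where the $k_j$ are integers. The kernel equal to $\frac2T\{1+2\sum_j\cos(4\pi k_jt/T)\}$ on $I$, and to zero elsewhere, reproduces both $\lambda$ and the constant $1/2$ exactly. Its squared $L^2$ norm is $(2+4J)/T\le6J/T$.

In both constructions below, $J\le r^2T/6$, $Jn\le2T^{5/4}$ and $|\lambda-1/2|\le1/4$. Bernstein's inequality then gives $|\lambda'|\le CT^{1/4}$. So $\lambda$ and the constant $1/2$ belong to $\Lambda(r)$ for large $T$.

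To prove (1.6), take all $\sigma_j=1$ and
$$a:=\frac1{10}\sqrt{\frac{\log T}T},\qquad n:=\lceil T^{3/4}\rceil,\qquad J:=\Big\lfloor\min\Big\{\frac{r^2T}6,\sqrt{\frac T{\log T}}\Big\}\Big\rfloor\ge1.$$
Then $aJ\le1/10$. Draw the $k_j$ independently and uniformly, and let $\lambda_0=1/2$. Each index $j$ at which two draws agree contributes a factor $e^{10a^2T}=T^{1/10}$ to (3.8). The mean of (3.8) is therefore at most
$$(1+T^{1/10}/n)^J\le\exp(T^{-3/20})\le2$$
for large $T$. Here $d=aJ\ge c\min\{1,r^2\sqrt{T\log T}\}$, which proves (1.6).

To prove (1.7), take
$$J:=\lfloor r^2T/6\rfloor,\qquad n:=\lceil T^{1/4}\rceil,\qquad a:=c_1\sqrt{\frac{\log T}T},$$
where $c_1$ is a small constant. A Hamming ball of radius $J/2$ contains at most $2^Jn^{J/2}$ words $(k_1,\dots,k_J)$. Hence there are at least $(n/4)^{J/2}\ge T^{J/9}$ words at mutual distance at least $J/2$.

For each such word, Hoeffding's inequality and the grid bound provide signs for which
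$$\sup|\lambda-1/2|\le Ca\sqrt{J\log T}\le Cc_1r\log T\le1/4.$$
The resulting intensities are at mutual distance at least $a\sqrt{J/2}\ge cr\sqrt{\log T}$ in $\|\cdot\|_{I,2}$. Each of their laws has Kullback–Leibler divergence at most
$$2\int_W(\lambda-1/2)^2=10c_1^2J\log T$$
from the law with intensity $1/2$. For small $c_1$, Fano's inequality gives (1.7). $\square$

### 3.3 Proof of Theorem 1.3

Let $\mathcal F$ be the set of real sequences supported in $[-m,m]$ with $\|f\|_1\le\kappa$. We shall control all convolutions of two or three members of $\mathcal F$ simultaneously. The covering argument is Maurey's, as used by Rudelson and Vershynin (2008) and by Krahmer, Mendelson and Rauhut (2014).

**Lemma 3.3** *For each integer $k\ge0$ there is a map $\pi_k:\mathcal F\to\mathcal F$, taking at most $(4m+3)^{2^k}$ values, such that*
$$\|\pi_kf\|_2\le\|f\|_2,\qquad \|f-\pi_kf\|_*\le C\kappa\sqrt{2^{-k}\log m}.$$

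*Proof.* Every $f\in\mathcal F$ is the mean of a random sequence that is either zero or $\pm\kappa$ times a unit mass in $[-m,m]$. Average $2^k$ independent copies. By Hoeffding's inequality and the grid bound, some realization $h$ of the average satisfies
$$\|f-h\|_*\le\eta_k:=C\kappa\sqrt{2^{-k}\log m}.$$
There are at most $(4m+3)^{2^k}$ possible sequences $h$. Let $\pi_kf$ be the element of smallest $\|\cdot\|_2$ norm in the compact convex set $\{f'\in\mathcal F:\|f'-h\|_*\le\eta_k\}$. This set contains $f$ and depends only on $h$. $\square$

**Lemma 3.4** *There is a compact set $\mathcal C\subset[0,1]^{\{-4m,\dots,4m\}}$, determined by $y$ and $\kappa$, such that $\mathbf P\{x\notin\mathcal C\}\le1/m$ and the following holds. If $z,z'\in\mathcal C$, and $Q$ is a convolution of two or three members of $\mathcal F$ whose $\|\cdot\|_2$ norms are at most $a$, then*
$$\max_{|i|\le m}|(Q(z-z'))_i|\le C\kappa^2\nu a\log^2T.$$

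*Proof.* Let $Q_k$ be obtained by applying $\pi_k$ to each factor of $Q$, and put $Q_{-1}:=0$. Replace the factors one at a time. Bound the changed factor in $\|\cdot\|_*$, another factor in $\|\cdot\|_2$, and the third, if present, in $\|\cdot\|_1$. Together with $\|Q_0\|_2\le\kappa^2a$, this gives
$$\|Q-Q_k\|_2+\|Q_k-Q_{k-1}\|_2\le C\kappa^2a\sqrt{2^{-k}\log m},\qquad k\ge0. \tag{3.10}$$

Let $\mathcal L_k$ consist of the sequences $j\mapsto(Q_k-Q_{k-1})_{i-j}$, for all $|i|\le m$ and all choices of factors in $\mathcal F$. By Lemma 3.3,
$$w_k:=\log|\mathcal L_k|+k+\log(4m)\le C2^k\log m.$$

To deal with the Poisson tails, we truncate as in robust mean estimation. For $L\in\mathcal L_k$, let $L^\circ$ be obtained by setting to zero the entries whose modulus exceeds $\|L\|_2/(\nu\sqrt{w_k})$. Then
$$\|L-L^\circ\|_1\le\nu\sqrt{w_k}\,\|L\|_2. \tag{3.11}$$
Put $k_0:=\lceil\log_2T\rceil$. Let $\mathcal C$ be the set of $z$ with entries in $[0,1]$ such that
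$$|\langle L^\circ,y-z\rangle|\le2\nu\sqrt{w_k}\,\|L\|_2\quad\text{for all } L\in\mathcal L_k,\ 0\le k\le k_0.$$
By (3.3),
$$\mathbf P\{x\notin\mathcal C\}\le\sum_k2|\mathcal L_k|e^{-w_k}\le1/m.$$

For $z,z'\in\mathcal C$ and $L\in\mathcal L_k$, inequality (3.11) gives $|\langle L,z-z'\rangle|\le5\nu\sqrt{w_k}\|L\|_2$. By (3.10), each of the $k_0+1$ differences $Q_k-Q_{k-1}$ therefore contributes at most $C\kappa^2\nu a\log m$ to $|(Q(z-z'))_i|$. The remainder contributes at most
$$\|Q-Q_{k_0}\|_2\,\|z-z'\|_2\le C\kappa^2a\sqrt{\frac{m\log m}T}=C\kappa^2\nu a\sqrt{\log m}.$$
Adding these bounds proves the lemma. $\square$

We can now define the estimator. Let $\hat x$ minimize over $\mathcal C$ the continuous function
$$\varrho(z):=\min_{f\in\mathcal F}\max\Big\{\nu\|f\|_2,\ \max_{|i|\le3m}|z_i-(fz)_i|\Big\},$$
and put $\hat x:=0$ if $\mathcal C$ is empty. Since $y$ takes countably many values, any choice of minimizer is measurable.

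Suppose that $x\in\mathcal C$. By (3.1), $\varrho(\hat x)\le\varrho(x)\le4r$. Let $U,V\in\mathcal F$ attain $\varrho(x)$ and $\varrho(\hat x)$, respectively. Identity (3.5) gives
$$\begin{aligned}x-\hat x={}&(\delta+U+V)(\delta-V)\,[(\delta-U)x]-(\delta+U+V)(\delta-U)\,[(\delta-V)\hat x]\\&+(U^2+UV+V^2-U^2V-UV^2)(x-\hat x).\end{aligned}$$
On $|i|\le m$, each of the first two terms has modulus at most $(1+2\kappa)(1+\kappa)4r\le24\kappa^2r$. The last has modulus at most $C\kappa^2r\log^2T$, by Lemma 3.4 with $a=4r/\nu$. The event $x\notin\mathcal C$ adds at most $1/m\le r^2$ to the squared risk. This proves (1.8). $\square$

### 3.4 Proof of Theorem 1.4

The null intensity will contain a tall spike at the origin. An additional part of the kernel copies this spike, at a much lower height, onto a random sparse set, and then collects the copies back at the origin. Neither step can be detected. We carry this out on a finite cyclic group and then pass to the line.

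By Bertrand's postulate, choose a prime $p\in[\kappa^2/1458,\kappa^2/729]$, and note that $p\ge7$. Put $n_2:=p^3-1$, and choose a prime $n_1$ such that $N:=n_1n_2$ satisfies
$$p^2r^2T/128\le N\le p^2r^2T/64.$$
Since $r^2T\ge\kappa^{26}$, we have $n_1>32p^{12}$. In particular, $\mathbf Z_N$ is isomorphic to $\mathbf Z_{n_1}\times\mathbf Z_{n_2}$. Put
$$\ell:=\frac TN,\qquad \eta:=\frac1{20p\sqrt\ell},\qquad\text{so that}\qquad \frac r{230}\le\eta\le\frac r{160}. \tag{3.12}$$

On the second factor we use a theorem of Katz (1989): if $\beta$ generates the field $\mathbf F_{p^d}$ over $\mathbf F_p$ and $\chi$ is a nontrivial multiplicative character of $\mathbf F_{p^d}$, then
$$\Big|\sum_{t\in\mathbf F_p}\chi(t-\beta)\Big|\le(d-1)\sqrt p.$$
Take $d=3$, and let $\Omega\subset\mathbf Z_{n_2}$ be the set of discrete logarithms of the $p$ elements $t-\beta$. Define real functions on $\mathbf Z_{n_2}$ by
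$$\phi(j):=\frac1p\sum_{\omega\in\Omega}\cos\frac{2\pi\omega j}{n_2},\qquad B(j):=\frac1{n_2}\sum_{\omega\in\Omega\cup(-\Omega)}e^{2\pi \mathrm{i}\omega j/n_2}.$$
Katz's bound, Parseval's identity and the Cauchy–Schwarz inequality give
$$B*\phi=\phi,\qquad \|\phi-\delta\|_\infty\le\frac2{\sqrt p},\qquad \|B\|_\infty=\|B\|_2^2\le\frac3{p^2},\qquad \|B\|_1\le\sqrt{2p}. \tag{3.13}$$

On the first factor we use a Sidon set, that is, a set whose pairwise sums are distinct up to the order of the summands. There is one with $p^6$ elements in $[1,8p^{12}]$ (Erdős and Turán, 1941). Divide it into $p^3$ blocks of size $p^3$, and draw one element from each block, uniformly and independently. Let $A\subset\mathbf Z_{n_1}$ consist of these elements and their negatives. Since $n_1>32p^{12}$,
$$\mathbf 1_A*\mathbf 1_A(0)=|A|=2p^3,\qquad \mathbf 1_A*\mathbf 1_A(j)\le4\quad\text{for } j\ne0. \tag{3.14}$$

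On $\mathbf Z_{n_1}\times\mathbf Z_{n_2}$, put
$$h:=p^3\eta\,\delta\otimes\phi,\qquad g^A:=\eta(\sqrt p\,\mathbf 1_A+2p\,\delta)\otimes\delta,$$
$$z^0:=\tfrac12+h,\qquad z^A:=z^0+g^A.$$
By (3.12) and $r\le\kappa^{-6}$, both $z^0$ and $z^A$ take values in $[1/4,3/4]$.

**Lemma 3.5** *If $z$ is $z^0$ or any $z^A$, there is a real function $f$ on $\mathbf Z_N$ such that*
$$\|f\|_1\le9\sqrt p,\qquad \|f\|_2\le4/p,\qquad \|f*z-z\|_\infty\le5\eta.$$

*Proof.* Write $b:=z-1/2$. For $z^0$, take $f':=\delta\otimes B$, which reproduces $b$ exactly. For $z^A$, take
$$f':=\delta\otimes B+p^{-5/2}\,\mathbf 1_A\otimes\delta.$$
Direct multiplication gives
$$\begin{aligned}\frac{f'*b-b}\eta={}&\sqrt p\,\mathbf 1_A\otimes(\phi-\delta)+p^{-2}(\mathbf 1_A*\mathbf 1_A-2p^3\delta)\otimes\delta\\&+2p^{-3/2}\,\mathbf 1_A\otimes\delta+(\sqrt p\,\mathbf 1_A+2p\,\delta)\otimes B.\end{aligned}$$
By (3.13) and (3.14), the right-hand side has modulus at most $2+4p^{-2}+2p^{-3/2}+6p^{-1}\le4$. In both cases $\|f'\|_1\le4\sqrt p$ and $\|f'\|_2\le(\sqrt2+\sqrt3)/p$.

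To reproduce constants as well, let $f$ be $f'$ plus the constant function $(1-\sum f')/N$. This adds at most $5\sqrt p$ to the $\|\cdot\|_1$ norm and at most $5\sqrt{p/N}$ to the $\|\cdot\|_2$ norm. Since $\|b\|_1\le2p^6\eta$, it adds at most $10p^{13/2}\eta/N\le\eta$ to the bias. $\square$

We now pass to the line. Define the $T$-periodic Fejér and de la Vallée Poussin functions
$$\psi(t):=\frac1N\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)e^{2\pi \mathrm{i}kt/T},\qquad D(t):=\frac1T\sum_{|k|<2N}\min\Big\{1,2-\frac{|k|}N\Big\}e^{2\pi \mathrm{i}kt/T}.$$
We have $\psi\ge0$, $\psi(0)=1$, $\sum_{j\in\mathbf Z_N}\psi(t-j\ell)=1$ and $\int_0^T\psi=\ell$. Also $\int_0^T|D|\le3$, and periodic convolution with $D$ leaves $\psi$ unchanged. Put
$$\lambda_z(t):=\sum_{j\in\mathbf Z_N}z_j\,\psi(t-j\ell),$$
so that $\lambda_z(0)=z_0$.

**Lemma 3.6** *If $z$ is $z^0$ or any $z^A$, then $\lambda_z\in\Lambda(r,\kappa)$.*

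*Proof.* The function $\lambda_z$ is a trigonometric polynomial of degree less than $N\le T/64$, with values in $[1/4,3/4]$. Hence $|\lambda_z'|\le1$, and (1.1) and (1.2) hold.

With $f$ from Lemma 3.5, let $K(t):=\sum_jf_jD(t-j\ell)$ on $[-T/2,T/2]$, and $K:=0$ elsewhere. Then $K*\lambda_z=\lambda_{f*z}$, so the bias is at most $5\eta\le r$. Moreover, $\|K\|_1\le27\sqrt p\le\kappa$. Each residue class modulo $N$ contains at most four frequencies of $D$. Parseval's identity therefore gives
$$\|K\|_2^2\le\frac{4N}T\|f\|_2^2\le\frac{64N}{p^2T}\le r^2.\qquad\square$$

It remains to show that the hypotheses cannot be distinguished. The window contains ten periods. A process on $W$ with intensity $\lambda_z$ can thus be generated from independent Poisson counts with means $10\ell z_j$, by scattering the points of the $j$th count with density proportional to $\psi(t-j\ell)$. The scattering does not depend on $z$, so it suffices to compare the laws of the counts.

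Let $A'$ be an independent copy of $A$, and let $Y$ be the number of blocks in which the two draws agree. Since $z^0\ge1/4$, the expression (3.8) for the counts is at most
$$\exp\big(40\ell\langle g^A,g^{A'}\rangle\big)=\exp\big(40\ell\eta^2(4p^2+2pY)\big)=\exp(0.4+0.2\,Y/p).$$
The variable $Y$ is binomial with mean 1. The expectation is therefore at most $\exp(0.4+e^{0.2/p}-1)<2$. Finally, by (3.12),
$$\lambda_{z^A}(0)-\lambda_{z^0}(0)=2p\eta\ge c\kappa^2r.$$
The testing argument following (3.8) now gives (1.9). $\square$
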